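# High-Dimensional Change-Point Localization and Inference with U-Statistics without a Minimum Spacing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal localization of multiple change points in high dimensions is usually proved under a minimum spacing that grows with the sparsity or the dimension. We show that, for a general antisymmetric kernel, such a spacing is needed only between changes of the same coordinate. Our procedure learns a projection and a score function from outside a short window and applies them inside it. Each change point that dominates its immediate neighborhood is localized at a rate given by an explicit crowding index, even if every time point is a change point. For boundedly many comparable jumps, the rate is $\|\theta\|^{-2}$ at a spacing of order $(1+\|\theta\|^{-2})\log n$. We derive the limiting distribution and construct confidence intervals. In the setting of Liu and Liu (2026), our limit is theirs with two of its three Brownian motions removed. Lower bounds for every nonzero kernel show that the crowding index and the remaining separation condition cannot be avoided.

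## 1 Introduction

When many series are recorded together, their structural breaks are seldom synchronized. In copy number profiles, for example, different subsets of patients may have breakpoints a few loci apart. Pooling the series that break at one location is far more accurate than using any one of them, but it is difficult when nearby breaks belong to other, unknown subsets.

Let $X_1,\ldots,X_n\in\mathbb R^d$ be independent. The change points $\gamma_1<\cdots<\gamma_{M_0}$ are the times $t$ at which the laws of $X_t$ and $X_{t+1}$ differ. For a kernel with $h(y,x)=-h(x,y)$, the $m$-th jump $\theta^{(m)}\in\mathbb R^d$ has entries
$$\theta^{(m)}_j=\mathbb E\,h(X_{\gamma_m,j},X_{\gamma_m+1,j}).$$
The kernels $y-x$, $y^2-x^2$ and $\operatorname{sign}(y-x)$ give mean, second-moment and rank contrasts. Write $\Delta$ for the length of the shortest segment.

The closest result to ours is the refinement theorem of Liu and Liu (2026, Section 3.3). For a bandwidth $G$ with $\Delta\ge 2G$ and $G\|\theta^{(m)}\|_\infty^2\gg\log(nd)$, their estimator U-PRA has error $O_P(\|\theta^{(m)}\|^{-2})$ and an argmax limit. The proof passes through exact recovery of the support of $\theta^{(m)}$. For a jump with $s$ entries of equal size, the requirement is
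$$\Delta\|\theta^{(m)}\|^2\gg s\log(nd).\tag{1.1}$$

Conditions of the same type appear for mean changes, both for estimation (Wang and Samworth, 2018; Li et al., 2024) and for inference (Kaul and Michailidis, 2021; Chen et al., 2022). For standard Gaussian noise, Pilliat et al. (2023) obtain the detection condition
$$\Delta\|\theta^{(m)}\|^2\gtrsim s\log\Big(1+s^{-1}\sqrt{d\log(n/\Delta)}\Big)+\log(n/\Delta),\tag{1.2}$$
and prove it optimal over all piecewise constant means.

Other work lets each coordinate have its own breaks. Bastian et al. (2026) need only coordinatewise spacing, but report coordinatewise intervals and do not pool. Latent group methods (Okui and Wang, 2021; Tang et al., 2026) pool by assigning series to groups. We pool at spacings so small that consistent assignment is impossible. Our contributions are the following.

1. **Localization without a minimum spacing.** We require the spacing $2G$ only within each coordinate. The guarantee for $\gamma_m$ is local, allows other change points next to it, and needs no support recovery. For weak signals the error is of order $N_m/\|\theta^{(m)}\|^4$, where the crowding index $N_m$ is a discounted sum of the squared jumps near $\gamma_m$.

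2. **A sharper limit and confidence intervals.** We construct asymptotically valid intervals for crowded change points. When crowding is negligible, the limit has smaller variance parameters than that of U-PRA. For mean shifts the intervals are shorter by one third.

3. **Lower bounds.** The same index, with a different decay constant, bounds the error from below for every arrangement of the change dates. The remaining separation condition is necessary for counting, up to a constant.

For illustration, take boundedly many change points in $[n/4,3n/4]$ that affect disjoint sets of $s=n^{1/2}$ coordinates, with entries of size $n^{-1/3}$ and $d=n$. Both (1.1) and (1.2) require $\Delta\gtrsim n^{2/3}$. We obtain the correct count and the optimal error $O_P(n^{1/6})$ once $\Delta\ge Cn^{1/6}\log n$.

Section 2 describes the procedure, Section 3 states the results, and Section 4 concludes. The appendices contain a detailed comparison with Liu and Liu (2026) and all proofs.

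Throughout, $\|\cdot\|$ is the Euclidean norm, $(a,b]$ is an interval of integers, and $\|Z\|_{\psi_1}=\inf\{b>0:\mathbb Ee^{|Z|/b}\le2\}$. The positive constants $c,C$ may change between lines and depend only on $D$ and $\sigma$ in Assumption (L.2).

## 2 Methodology

The procedure uses a bandwidth $G$, a resolution $r$, a threshold $w$ and a screening level $A$. Put
$$H=20r,\qquad q=4\lceil6\log n\rceil,$$
and suppose that $q\le r$ and $H\le G$. Let $g$ be the largest power of two not exceeding $G/2$. Draw $u$ uniformly from $\{0,\ldots,r-1\}$, independently of the data, and define the grid $\mathcal K=(u+r\mathbb Z)\cap[G,n-G]$.

### 2.1 Leave-window-out U-statistics

For $k\in\mathcal K$, let $k^\pm=k\pm4r$ and $I_k=(k^-,k^+]$. For $L\in\{1,2,4,\ldots,g\}$, compare the two flanks of the window $I_k$ through
$$U_j(L)=\frac1{L^2}\sum_{t\in(k^--L,\,k^-]}\ \sum_{t'\in(k^+,\,k^++L]}h(X_{t,j},X_{t',j}),\qquad \hat\theta_j=U_j(g).$$
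Give coordinate $j$ the weight $\omega_j=\hat\theta_j$ if
$$|\hat\theta_j|\ge w\quad\text{and}\quad U_j(L)/\hat\theta_j\ge\tfrac12\ \text{ for all such }L\text{ with }36L\hat\theta_j^2\ge A.\tag{2.1}$$
Otherwise set $\omega_j=0$. The comparison across scales is in the spirit of Lepski (1991). Define
$$\hat f_j(x)=\frac1{2g}\sum_{t\in(k^--g,\,k^-]\cup(k^+,\,k^++g]}h(X_{t,j},x),\qquad Y_t=\sum_{j=1}^d\omega_j\hat f_j(X_{t,j}),\quad t\in I_k.$$
The dependence of these quantities on $k$ is suppressed.

### 2.2 Theoretical intuition

Projection on an estimated jump is used by Wang and Samworth (2018) and Liu and Liu (2026). Here the direction is learned from long flanks, which may contain many change points, and is applied to a short window. Given the flanks, the scores $Y_t$ are independent.

The direction $\omega$ need not be close to any one jump. A coordinate that changes near the window, but outside it, may be retained. It then adds variance to $Y_t$ without affecting the increments of the mean. Rule (2.1) discards it once its distance from the window is large compared with $A/\hat\theta_j^2$.

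### 2.3 Initial estimation of multiple change points

Take $q$ disjoint blocks of length $\lfloor r/q\rfloor$ from each of $(k-2r,k-r]$ and $(k+r,k+2r]$. For $i=1,\ldots,q$, subtract the mean of $Y_t$ on the $i$-th left block from its mean on the $i$-th right block. Let $T_k$ be the $(3q/4)$-th largest of these differences. This is a variant of the median-of-means device.

Select $k$ if $T_k>0$ and $k$ is the smallest maximizer of $T_{k'}$ over $k'\in\mathcal K$ with $|k'-k|\le4r$. Selected points are at least $5r$ apart. They are the initial estimators, and $\hat M_0$ is their number.

### 2.4 Projection-based refinement

For $k\in\mathcal K$, let $\bar Y_-$ and $\hat V_-$ be the sample mean and variance of the first $r$ scores in $I_k$. Define $\bar Y_+$ and $\hat V_+$ from the last $r$ scores. With $\hat\nu=(\bar Y_-+\bar Y_+)/2$, set
$$Q(l)=\sum_{t\in(k-3r,\,l]}(\hat\nu-Y_t),\qquad \Gamma(k)=\min\operatorname*{arg\,max}_{|l-k|\le3r}Q(l).$$
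Let $[x]$ be the grid point nearest to $x$, the smaller one in a tie. An initial estimator $\hat\gamma$ is refined to
$$\tilde\gamma=\Gamma\big([\Gamma(\hat\gamma)]\big).$$
The second pass and the random shift $u$ ensure that, with high probability, the final window is one that does not depend on the data.

For a two-sided standard Brownian motion $W$ and $v_-,v_+>0$, define
$$\xi(v_-,v_+)=\operatorname*{arg\,max}_{s\in\mathbb R}\Big\{-\tfrac{|s|}2+\big(\sqrt{v_-}\,\mathbf 1_{s<0}+\sqrt{v_+}\,\mathbf 1_{s>0}\big)W(s)\Big\}.$$
Its distribution function $\Psi(x;v_-,v_+)$ is explicit and jointly continuous (Bai, 1997, Appendix B). By Brownian scaling, $\xi(bv_-,bv_+)$ has the law of $b\,\xi(v_-,v_+)$. Compute $\hat v_\pm=\hat V_\pm/(\bar Y_+-\bar Y_-)^2$ in the final window, and report the interval
$$\big\{x:\ \alpha/2\le\Psi(\tilde\gamma-x;\hat v_-,\hat v_+)\le1-\alpha/2\big\}.\tag{2.2}$$

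### 2.5 Choice of the resolution

Compute $\hat M_0$ for every $r\in\{q,2q,4q,\ldots\}$ with $20r\le G$. Let $\bar r$ be the largest value at which $\hat M_0$ is maximal, and use $\hat r=\max(q,\bar r/32)$. This choice is covered by Corollary 3.3. Elsewhere $r$ is deterministic.

## 3 Theoretical guarantees

### 3.1 Theory for initial estimation

Let $C_0$ be a sufficiently large constant, depending only on $D$ and $\sigma$ below. The tuning parameters satisfy
$$Gw^2\ge C_0\log(nd),\qquad C_0\le A\le Gw^2.\tag{3.1}$$
The following assumptions concern one change point $\gamma_m$.

**Assumption (L.1):** We have $2G\le\gamma_m\le n-2G$. For each $j$, the marginal law of coordinate $j$ changes at most once among the change points with $|\gamma_l-\gamma_m|<G$.

Let $F_j^-$ and $F_j^+$ be the laws of $X_{\gamma_m-G+1,j}$ and $X_{\gamma_m+G,j}$. Put
$$f_j^\pm(x)=\int h(y,x)\,dF_j^\pm(y),\qquad \vartheta_j=\int f_j^-\,dF_j^+,\qquad \mathcal S=\{j:\vartheta_j\ne0\}.$$

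**Assumption (L.2):** For all $j$, $\|h(X,X')\|_{\psi_1}\le D$ whenever $X,X'$ are independent with laws in $\{F_j^-,F_j^+\}$. For $|t-\gamma_m|\le H/2$ and either sign, the covariance matrix of $(f_j^\pm(X_{t,j}))_{j\in\mathcal S}$ has largest eigenvalue at most $\sigma^2$.

**Assumption (L.3):** $W_m:=\sum_j(\theta_j^{(m)})^2\,\mathbf 1\{|\theta_j^{(m)}|<2w\}\le\|\theta^{(m)}\|^2/2$.

Define the **crowding index**
$$N_m=N_m(A)=\sum_{l:\,|\gamma_l-\gamma_m|<G}\ \sum_{j=1}^d(\theta_j^{(l)})^2\exp\Big\{-\frac{(\theta_j^{(l)})^2\,|\gamma_l-\gamma_m|}{A}\Big\}.\tag{3.2}$$

**Assumption (L.4):** We have $\theta^{(m)}\neq0$,
$$E_m:=\sum_{l:\,0<|\gamma_l-\gamma_m|<H}\|\theta^{(l)}\|^2\le\frac{\|\theta^{(m)}\|^2}{100},\qquad\text{and}\qquad H\ge C_0\,\frac{N_m(1+N_m)}{\|\theta^{(m)}\|^4}\log n.$$

Assumption (L.1) replaces $\Delta\ge2G$. Assumption (L.2) places no restriction on dependence among the coordinates outside $\mathcal S$. Assumption (L.3) allows arbitrarily small nonzero entries. Assumption (L.4) asks that $\gamma_m$ dominate the other changes within distance $H$, and it permits $\Delta=1$. We always have $N_m\ge\|\theta^{(m)}\|^2$, with equality if $\Delta\ge G$.

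Write $\epsilon_n=C(e^{-cA}+n^{-3})$. As in Pilliat et al. (2023), we treat false detections and missed detections separately.

**Theorem 3.1 (Initial estimators).**

1. Under independence alone, with probability at least $1-n^{-2}$, every selected point has a change point at distance less than $2r$. In that case $\hat M_0\le M_0$.
2. If $\gamma_m$ satisfies (L.1)–(L.4), then with probability at least $1-\epsilon_n$ exactly one selected point $\hat\gamma_m$ satisfies $|\hat\gamma_m-\gamma_m|<2r$.
3. If every change point satisfies (L.1)–(L.4), then $\mathbb P(\hat M_0=M_0)\ge1-n^{-2}-M_0\epsilon_n$.

A large constant $A$ therefore suffices for one change point at a fixed confidence level. A large multiple of $\log n$ suffices for all of them.

### 3.2 Theory for projection-based refinement

Let $\tilde\gamma_m$ be the refinement of $\hat\gamma_m$, with $\tilde\gamma_m=\infty$ if $\hat\gamma_m$ does not exist. The next theorem is our main result.

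**Theorem 3.2 (Localization).** If $\gamma_m$ satisfies (L.1)–(L.4), then for $1\le x\le H$,
$$\mathbb P\big(|\tilde\gamma_m-\gamma_m|\ge x\big)\le\frac{C\rho_m}{x}+\epsilon_n,\qquad \rho_m=\frac{N_m}{\|\theta^{(m)}\|^4}\Big(1+\frac{N_m}{Gw^2}\Big).$$
If $h(x,y)=\phi(y)-\phi(x)$, or if the coordinates are independent, the factors $1+N_m$ in (L.4) and $1+N_m/(Gw^2)$ in $\rho_m$ may be omitted from Theorems 3.1 and 3.2.

Suppose that $N_m=O(\|\theta^{(m)}\|^2)$, as happens for boundedly many comparable jumps however close they are. The second part of (L.4) then reads $H\gtrsim(1+\|\theta^{(m)}\|^{-2})\log n$, which involves neither $s$ nor $d$. Moreover, $\rho_m=O(\|\theta^{(m)}\|^{-2})+o(1)$. The error is an integer, so taking $x=\max(1,z\|\theta^{(m)}\|^{-2})$ with $z$ large, and letting $A\to\infty$, gives
$$|\tilde\gamma_m-\gamma_m|=O_P\big(\|\theta^{(m)}\|^{-2}\big).\tag{3.3}$$
This does not contradict the optimality of (1.2), whose model lets the same coordinates change repeatedly in quick succession.

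**Corollary 3.3 (Unknown spacing).** Suppose every change point satisfies (L.1)–(L.3), and that for a sufficiently large constant $C_1$,
$$\Delta_*:=\min(\Delta,G)\ge C_1\max_m\frac{N_m(1+N_m)}{\|\theta^{(m)}\|^4}\log n.$$
Use $r=\hat r$, and put $\eta_n=C(n^{-1}+M_0\epsilon_n)$. Then $\mathbb P(\hat M_0\ne M_0)\le\eta_n$, and $\mathbb P(|\tilde\gamma_m-\gamma_m|\ge x)\le C\rho_m/x+\eta_n$ for every $m$ and $1\le x\le\Delta_*$.

### 3.3 Theory for inference

Consider a sequence of models with $n\to\infty$ and $D,\sigma$ fixed. Let $\pi\in[0,1]^{\mathcal S}$ range over the vectors equal to $1/2$ on the support of $\theta^{(m)}$. Define
$$\mathbf f_\pi(X_t)=\big(\pi_jf_j^-(X_{t,j})+(1-\pi_j)f_j^+(X_{t,j})\big)_{j\in\mathcal S},\qquad\Sigma_{t,\pi}=\operatorname{Cov}\mathbf f_\pi(X_t).$$
Vectors supported on $\mathcal S$ are identified with their restrictions to $\mathcal S$.

**Assumption (L.5):** We have $\|\theta^{(m)}\|\to0$, $E_m=o(\|\theta^{(m)}\|^2)$, $N_m=o(Gw^2)$ and $A\to\infty$. Uniformly in $\pi$ and in $t,t'$ within $H/2$ of $\gamma_m$:

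- $\lambda_{\min}(\Sigma_{t,\pi})$ is bounded away from zero;
- $\|\Sigma_{t,\pi}-\Sigma_{t',\pi}\|_{\rm op}\to0$ when $t,t'\le\gamma_m$ or $t,t'>\gamma_m$;
- the variables $\{v^\top(\mathbf f_\pi(X_t)-\mathbb E\mathbf f_\pi(X_t))\}^2$, $\|v\|=1$, are uniformly integrable.

If no other change point lies within $H$ of $\gamma_m$, the condition on $E_m$ and the second item are automatic.

**Theorem 3.4 (Limiting distribution).** Suppose $\gamma_m$ satisfies (L.1)–(L.5).

1. $\Psi(\tilde\gamma_m-\gamma_m;\hat v_-,\hat v_+)$ converges in distribution to the uniform law on $[0,1]$. The interval (2.2) has coverage tending to $1-\alpha$ and length $O_P(N_m/\|\theta^{(m)}\|^4)$.
2. Suppose also that $N_m/\|\theta^{(m)}\|^2\to1$ and $W_m=o(\|\theta^{(m)}\|^2)$. Let $\theta^{(m)\top}\Sigma_{t,\pi}\theta^{(m)}/\|\theta^{(m)}\|^2$ converge to $\sigma_-^2$ for $t=\gamma_m$ and to $\sigma_+^2$ for $t=\gamma_m+1$. Then
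$$\|\theta^{(m)}\|^2(\tilde\gamma_m-\gamma_m)\Rightarrow\xi(\sigma_-^2,\sigma_+^2).$$
For any fixed number of such change points, the convergence is joint and the limits are independent.

Part (1) holds even when $\omega$ is far from $\theta^{(m)}$. Appendix A shows that part (2) improves on the limit of U-PRA.

### 3.4 Lower bounds

Let $h$ be any nonzero antisymmetric kernel, scaled so that $h(z_0,z_1)=1$ for some $z_0,z_1$. Fix $0<a\le1/3$, dates $\boldsymbol\gamma\in\{1,\ldots,n-1\}^M$, and integers $s_l\ge8\log(20M)$ with $\sum_ls_l\le d$.

Let $\mathcal P(\boldsymbol\gamma)$ consist of the following laws. All entries $X_{t,j}$ are independent with values in $\{z_0,z_1\}$. There are disjoint groups $S_1,\ldots,S_M$ of coordinates with $s_l/2\le|S_l|\le2s_l$. The probability of $z_1$ is $(1+a)/2$ if $j\in S_l$ and $t>\gamma_l$, and $(1-a)/2$ otherwise.

Each coordinate thus changes at most once, by the amount $a$, and (L.2) holds with $D=2$ and $\sigma=1$. Put
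$$\underline\rho_m=\frac1{(s_ma^2)^2}\sum_{l:\,|\gamma_l-\gamma_m|<G}s_la^2e^{-5a^2|\gamma_l-\gamma_m|}.$$
For distinct dates, this is $N_m(1/5)/\|\theta^{(m)}\|^4$ at the nominal group sizes.

**Theorem 3.5 (Lower bounds).**

1. Let $x$ be an integer with $1\le x\le\min\{\underline\rho_m/100,\,1/(5a^2)\}$ and $\gamma_m+x<n$. Obtain $\boldsymbol\gamma'$ by adding $x$ to $\gamma_m$. For every estimator of the date of group $m$, there is a law in $\mathcal P(\boldsymbol\gamma)\cup\mathcal P(\boldsymbol\gamma')$ under which its error is at least $x/2$ with probability at least $1/4$.
2. Let $\boldsymbol\gamma$ consist of $B\ge100$ bursts more than $G$ apart. Each burst has $K\ge2$ dates at spacing $\Delta$, and all $s_l$ equal $s$. Obtain $\boldsymbol\gamma^{b}$ by moving the first date of burst $b$ onto the second. If
$$\Delta\le\min\{\underline\rho_1\log(B)/20,\ 1/(5a^2)\},$$
then every estimator of $M_0$ is wrong with probability at least $1/4$ under some law in $\mathcal P(\boldsymbol\gamma)\cup\bigcup_b\mathcal P(\boldsymbol\gamma^b)$.

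Consider one burst with $K\Delta\le G$ and $a\ge2w$. For fixed $A$, summing the geometric series shows that both $N_m(A)/\|\theta^{(m)}\|^4$ and $\underline\rho_m$ are of order
$$\rho^*=\frac1{sa^2}\min\Big\{K,\ 1+\frac1{a^2\Delta}\Big\}.$$
If $\Delta\ge C\rho^*\log n$, then $\rho^*\lesssim a^{-2}$. If in addition $\rho^*\ge C$, Theorems 3.2 and 3.5(1) show that $\rho^*$ is the minimax localization rate. Crowding can therefore inflate the usual rate $1/(sa^2)$ by an unbounded factor.

If $K\Delta a^2\le1/5$, the crowding index is of order $Ksa^2$ for every $A\ge1/5$. With $B\ge n^{c}$ bursts and $K\ge Csa^2$, Theorems 3.1 and 3.5(2) show that the critical spacing for counting is of order $K\log n/(sa^2)$.

## 4 Summary

For a general antisymmetric kernel, the dimension constrains only the spacing between changes of the same coordinate. Changes in different coordinates can be resolved at a much finer scale, with an accuracy governed by the crowding index.

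The results concern a new estimator rather than U-PRA itself, and we have not studied it numerically. They require independence over time, and half of the squared jump must be visible coordinatewise at bandwidth $G$. The upper and lower bounds use different decay constants in (3.2). They match in the cases above but may differ for very unequal group sizes.

# Supplementary Material

## A Comparison with Liu and Liu (2026)

Assume their conditions (B.1)–(B.3), (C.1) and (C.2). As in their proofs, we read the spacing condition as covering both end segments, and the tail condition as holding within segments too. Their refinement proof works on the event of exact support recovery. We therefore also assume the condition of their support recovery theorem, that nonzero entries exceed a sufficiently large multiple of $\sqrt{\log(nd)/G}$.

Take $r=\lfloor G/20\rfloor$ and $A=Gw^2=C_0\log(nd)$. Then $E_m=W_m=0$ and $N_m=\|\theta^{(m)}\|^2$. Assumptions (L.1), (L.3) and (L.4) hold for large $n$, and $M_0\epsilon_n\to0$.

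With the sign convention of their proof, their four covariance matrices are, on the active set,
$$\Sigma_1=\operatorname{Cov}f^+(X_{\gamma_m}),\qquad\Sigma_2=\operatorname{Cov}f^-(X_{\gamma_m+1}),$$
$$\Sigma_3=\operatorname{Cov}(f^-+f^+)(X_{\gamma_m+1}),\qquad\Sigma_4=\operatorname{Cov}(f^-+f^+)(X_{\gamma_m}).$$
Their upper eigenvalue bound $\kappa_2$ gives (L.2) with $\sigma^2=4\kappa_2$. Theorem 3.1 and (3.3) thus yield their consistent count and their localization rate.

For the limit, their lower eigenvalue bound gives the first item of (L.5). Only $\|\theta^{(m)}\|\to0$ and uniform integrability remain. Their statement lists neither, but it needs conditions of this kind. The scaled error lies on a lattice of span $\|\theta^{(m)}\|^2$, and their proof applies a functional central limit theorem to a triangular array.

Write $\sigma_i^2=\lim\theta^{(m)\top}\Sigma_i\theta^{(m)}/\|\theta^{(m)}\|^2$. The two limits are
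$$\text{U-PRA: }\ \xi\Big(\frac{\sigma_1^2+\sigma_2^2+\sigma_4^2}4,\ \frac{\sigma_1^2+\sigma_2^2+\sigma_3^2}4\Big),\qquad\text{Theorem 3.4: }\ \xi\Big(\frac{\sigma_4^2}4,\ \frac{\sigma_3^2}4\Big).$$
The extra terms come from the ends of the moving window, as in Eichinger and Kirch (2018). For mean shifts with a common noise covariance, $\sigma_3^2=\sigma_4^2=4\sigma_1^2=4\sigma_2^2$, so our limit is $2/3$ times theirs. In that case it is the known least squares limit (Bai, 1997; Kaul and Michailidis, 2021).

## B Useful lemmas

Fix a change point satisfying (L.1)–(L.4), and abbreviate $\gamma=\gamma_m$, $\theta=\theta^{(m)}$ and $N=N_m$. We condition on $u$, and all bounds are uniform in it. Fix $k\in\mathcal K$ with $|k-\gamma|<6r$. Then $I_k\subset(\gamma-H/2,\gamma+H/2]$, and the flanks of $I_k$ lie in $(\gamma-G,\gamma+G]$.

Let $\mathcal F_k$ be generated by $u$ and the observations outside $I_k$. The mean of $\hat f_j$ is $f_j=\pi_jf_j^-+(1-\pi_j)f_j^+$, where $\pi_j$ is the fraction of flank observations that precede the change of coordinate $j$. Define
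$$e_j=|\hat\theta_j-\mathbb E\hat\theta_j|+\|\hat f_j-f_j\|_{L^2(F_j^-)}+\|\hat f_j-f_j\|_{L^2(F_j^+)},\qquad Z^2=\sum_{j:\,\omega_j\ne0}e_j^2.$$
For $t\in I_k$, put
$$R_t=\sum_j\omega_j(\hat f_j-f_j)(X_{t,j}),\qquad\nu_t=\mathbb E(Y_t\mid\mathcal F_k),\qquad V=\max_{t\in I_k}\operatorname{Var}(Y_t\mid\mathcal F_k).$$

**Lemma B.1.** For all $j$, $L\le g$ and $z>0$,
$$\mathbb P\big(|U_j(L)-\mathbb EU_j(L)|\ge z\big)\le2e^{-cL\min(z^2,z)},\qquad\mathbb P(e_j\ge z)\le6e^{-cG\min(z^2,z)}.$$
In particular, $\mathbb Ee_j^4\le C/G^2$.

**Lemma B.2.** There is an event $\mathcal G_k\in\mathcal F_k$, of probability at least $1-\epsilon_n$, on which the following hold.

1. The vector $\omega$ is supported on $\mathcal S$, $\|\omega\|^2\le CN$ and $Z\le\|\omega\|/4$. Also $\mathbb E(R_t^2\mid\mathcal F_k)\le\|\omega\|^2Z^2$ and $V\le CN(1+Z^2)$. In the two special cases of Theorem 3.2, $V\le CN$.
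2. The sequence $\nu_t$ is nondecreasing. Its increments $\nu_{t+1}-\nu_t$ with $t\ne\gamma$ sum to at most $2E_m\le\|\theta\|^2/50$.
3. If $|k-\gamma|<2r$, then $\mu=\nu_{\gamma+1}-\nu_\gamma$ satisfies
$$\|\theta\|^2/9\le\mu\le\tfrac43\|\omega\|\|\theta\|,\qquad|\mu-\omega^\top\theta|\le\|\omega\|Z.$$

Moreover,
$$\mathbb E(Z^2\mathbf 1_{\mathcal G_k})\le CN/(Gw^2),\tag{B.1}$$
and, if $|k-\gamma|<2r$,
$$\mathbb E(\|\omega-\theta\|^2\mathbf 1_{\mathcal G_k})\le C\Big\{N-\|\theta\|^2+E_m+W_m+e^{-cA}\|\theta\|^2+\frac N{Gw^2}\Big\}.\tag{B.2}$$

**Lemma B.3.** If $|k-\gamma|<2r$, then on $\mathcal G_k$, for all $x\ge1$,
$$\mathbb P\big(|\Gamma(k)-\gamma|\ge x\mid\mathcal F_k\big)\le\frac{CV}{x\mu^2}.$$

None of these lemmas uses the lower bound on $H$ in (L.4).

## C Proofs of main results

### C.1 Proof of Theorem 3.1

**Proof of (1).** Suppose no change point is at distance less than $2r$ from $k$. Given $\mathcal F_k$, the scores on $(k-2r,k+2r]$ are i.i.d. The $q$ block differences are therefore independent and symmetric. The event $T_k>0$ requires $3q/4$ of them to be positive. By Hoeffding's inequality it has probability at most $e^{-q/8}\le n^{-3}$.

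Take a union bound over $k$. Selected points are at least $5r$ apart, so their change points are distinct.

**Proof of (2).** There are at most twelve grid points with $|k-\gamma|<6r$. For each of them, $V\le CN(1+N)$ on $\mathcal G_k$. Call a block difference inaccurate if it deviates from its conditional mean by at least $\|\theta\|^2/25$. By Chebyshev's inequality and (L.4), this has conditional probability at most
$$\frac{1250\,V}{\lfloor r/q\rfloor\|\theta\|^4}\le\frac1{32}.\tag{C.1}$$
The conditional probability of at least $q/4$ inaccurate differences is at most $2^q32^{-q/4}\le n^{-3}$. Outside an event of probability $\epsilon_n$, each of these grid points therefore satisfies $\mathcal G_k$ and has fewer than $q/4$ inaccurate differences.

For $k=[\gamma]$, the left and right blocks lie on opposite sides of $\gamma$. By Lemma B.2, every difference has conditional mean at least $\|\theta\|^2/9$, so $T_{[\gamma]}>0.07\|\theta\|^2$.

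For $2r\le|k-\gamma|<6r$, all blocks lie on one side of $\gamma$. The conditional means are at most $\|\theta\|^2/50$, so $T_k<0.06\|\theta\|^2$.

It follows that the smallest maximizer of $T_k$ over $|k-\gamma|<2r$ is selected. No other point in this range is selected, since selected points are at least $5r$ apart.

**Proof of (3).** Two change points satisfying (L.4) are at least $H$ apart. Otherwise each squared jump would be at most one hundredth of the other. Their selected points are thus distinct, and (3) follows from (1) and (2). ∎

### C.2 Proof of Theorem 3.2

Let $x'=\min(x,r)\ge x/20$. At most four grid points satisfy $|k-\gamma|<2r$. For each of them, Lemmas B.2 and B.3 and (B.1) give
$$\mathbb P\big(|\Gamma(k)-\gamma|\ge x'\big)\le\frac{CN\,\mathbb E\{(1+Z^2)\mathbf 1_{\mathcal G_k}\}}{x'\|\theta\|^4}+\epsilon_n\le\frac{C\rho_m}x+\epsilon_n.\tag{C.2}$$
Suppose that none of these events occurs and that $\hat\gamma_m$ exists. Then $|\Gamma(\hat\gamma_m)-\gamma|<r$, so $[\Gamma(\hat\gamma_m)]$ is again one of these grid points. Hence $|\tilde\gamma_m-\gamma|<x'\le x$.

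In the two special cases, use $V\le CN$ in (C.1) and (C.2). ∎

### C.3 Proof of Corollary 3.3

Let $r_0$ be the largest candidate with $20r_0\le\Delta_*$, so that $r_0>\Delta_*/40$. Apply Theorem 3.1(1) at every candidate and Theorem 3.1(3) at $r_0$. With probability at least $1-\eta_n$, the maximal count is $M_0$ and $\bar r\ge r_0$.

At resolution $\bar r$, each change point is then at distance less than $2\bar r$ from its own selected point. Consecutive change points are thus more than $\bar r$ apart, which gives $\bar r\le\Delta_*$.

Hence $\hat r$ is one of at most six deterministic values in $(\Delta_*/1280,\ \Delta_*/32]$. For large $C_1$, each of them satisfies (L.4), with $E_m=0$ and $H\ge\Delta_*/64$. A union bound over these values in Theorems 3.1 and 3.2 completes the proof. ∎

### C.4 Proof of Theorem 3.4

**Step 1 (the final window).** By (L.4), $\rho_m/r\to0$. Thus (C.2) gives $|\Gamma(\hat\gamma_m)-\gamma|=o_P(r)$. For $\delta>0$, the probability over $u$ that $\gamma$ is within $\delta r$ of a midpoint of the grid is at most $2\delta+1/r$. Therefore $[\Gamma(\hat\gamma_m)]=[\gamma]$ with probability tending to one. It suffices to study $k=[\gamma]$, which depends only on $u$. For this window, $\pi_j=1/2$ on the support of $\theta$.

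**Step 2 (conditional moments).** By (B.1) and (L.5), there are events in $\mathcal F_k$, of probability tending to one, on which $\mathcal G_k$ holds and $Z$ is bounded by a deterministic null sequence. We argue conditionally, along any sequence of outcomes in these events. Put
$$V_-=\omega^\top\Sigma_{\gamma,\pi}\omega,\qquad V_+=\omega^\top\Sigma_{\gamma+1,\pi}\omega,\qquad v_\pm=V_\pm/\mu^2.$$
We have $Y_t=\omega^\top\mathbf f_\pi(X_t)+R_t$, where $R_t$ has conditional second moment $o(\|\omega\|^2)$ uniformly in $t$. By (L.2) and (L.5), $V_\pm\asymp\|\omega\|^2$, and the variance of $Y_t$ is $V_\pm(1+o(1))$ uniformly on the corresponding side of $\gamma$. The variables $(Y_t-\nu_t)^2/\|\omega\|^2$ are asymptotically uniformly integrable. Lemma B.2 and (L.4) give
$$\|\theta\|^{-2}\lesssim v_\pm\lesssim N/\|\theta\|^4=o(r).\tag{C.3}$$

Since $E_m=o(\mu)$, we have $\nu_t=\nu_\gamma+o(\mu)$ for $t\le\gamma$ and $\nu_t=\nu_{\gamma+1}+o(\mu)$ for $t>\gamma$, uniformly. Chebyshev's inequality and (C.3) then yield
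$$\bar Y_+-\bar Y_-=\mu(1+o_P(1)),\qquad\hat\nu=\nu_\gamma+\mu/2+o_P(\mu).$$
The weak law for uniformly integrable independent arrays, together with $\mu^2=o(V_\pm)$, gives $\hat V_\pm/V_\pm\to1$ in probability. Hence $\hat v_\pm/v_\pm\to1$ in probability.

**Step 3 (the local process).** Pass to a subsequence along which $v_-/v_+\to b\in(0,\infty)$, and consider
$$s\longmapsto\frac{Q(\gamma+\lfloor sv_+\rfloor)-Q(\gamma)}{\mu v_+}.$$
Its domain expands to $\mathbb R$ by (C.3). The terms $\hat\nu-\nu_t$ contribute $-|s|/2+o_P(1)$, uniformly on compact sets. The rest is a partial sum of the independent centered variables $Y_t-\nu_t$, normalized by $\mu v_+=\sqrt{V_+v_+}$.

Since $v_+\to\infty$, uniform integrability gives Lindeberg's condition. By the invariance principle for triangular arrays, the process converges weakly on compact sets to the process defining $\xi(b,1)$.

Lemma B.3 shows that $(\Gamma(k)-\gamma)/v_+$ is tight. The argmax theorem (van der Vaart and Wellner, 1996, Theorem 3.2.2) states that tight maximizers converge in law if the processes converge weakly, uniformly on compact sets, to a continuous process with a unique maximizer. Hence $(\Gamma(k)-\gamma)/v_+\Rightarrow\xi(b,1)$.

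By scaling and the continuity of $\Psi$, the pivot has a uniform limit along every such subsequence. Removing the conditioning proves the limit and the coverage in (1). The length bound follows from scaling and (C.3).

**Step 4 (proof of (2)).** By (B.1) and (B.2), both $Z$ and $\|\omega-\theta\|$ are $o_P(\|\theta\|)$. Thus $\mu/\|\theta\|^2\to1$ and $\|\theta\|^2v_\pm\to\sigma_\pm^2$ in probability. Step 3 now gives the marginal limit.

For joint convergence, replace $Y_t-\nu_t$ by $\theta^\top\{\mathbf f_\pi(X_t)-\mathbb E\mathbf f_\pi(X_t)\}$. The differences are conditionally independent and centered, with variances $o_P(\|\theta\|^2)$ uniformly in $t$. By Kolmogorov's inequality, the replacement changes $Q(\gamma+\lfloor s/\|\theta\|^2\rfloor)-Q(\gamma)$ by $o_P(1)$ on compact sets.

The new partial sums depend only on observations in $(\gamma-H/2,\gamma+H/2]$. These sets are disjoint for distinct change points satisfying (L.4). The limiting processes are therefore independent, and the argmax theorem applied to their sum gives the joint limit. ∎

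### C.5 Proof of Theorem 3.5

**Step 1 (one coordinate).** Let $p_z$ be the probability mass function of the path of one coordinate with change date $z$. Put $\lambda=(1+3a^2)/(1-a^2)\le e^{5a^2}$. Sums without an index below run over paths.

The sum $\sum p_{z'}p_{z''}/p_z$ factorizes over time. The factor is $\lambda$ at times when the laws under $z'$ and $z''$ both differ from that under $z$, and it is $1$ otherwise. Let $y$ be the distance from $z$ to $[\gamma_m,\gamma_m+x]$. For some $x_1,x_2\ge0$ with $x_1+x_2=x$,
$$\sum\frac{(p_{\gamma_m+x}-p_{\gamma_m})^2}{p_z}=\lambda^y(\lambda^{x_1}+\lambda^{x_2}-2)\le\lambda^y(\lambda^x-1)\le10a^2x\,e^{5a^2|z-\gamma_m|}.\tag{C.4}$$
The last step uses $5a^2x\le1$.

**Step 2 (random groups).** Let $P=\sum_ls_l$ and $\beta_l=s_l/P$. Assign each of the first $P$ coordinates independently to group $l$ with probability $\beta_l$. By Chernoff's bound, the constraints on the group sizes fail with probability at most $2\sum_le^{-s_l/8}\le0.1$.

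Under $\boldsymbol\gamma$, these coordinates are i.i.d. with law $\bar p=\sum_l\beta_lp_{\gamma_l}$. Under $\boldsymbol\gamma'$, their law is $\bar p'=\bar p+\beta_m(p_{\gamma_m+x}-p_{\gamma_m})$. With $b_l=e^{-5a^2|\gamma_l-\gamma_m|}$, the Cauchy–Schwarz inequality gives
$$\frac1{\bar p}\le\Big(\sum_l\beta_lb_l\Big)^{-2}\sum_l\frac{\beta_lb_l^2}{p_{\gamma_l}}.$$
Combining this with (C.4),
$$P\,\chi^2(\bar p',\bar p)\le\frac{10a^2x\,s_m^2}{\sum_ls_lb_l}\le\frac{10x}{\underline\rho_m}.\tag{C.5}$$

**Step 3 (proof of (1)).** By (C.5), the two mixtures of the full data have $\chi^2$ divergence at most $e^{0.1}-1$. Their total variation distance is thus below $0.17$. The two worst-case error probabilities of any test between the classes sum to at least $1-0.17-0.2>1/2$. Apply this to the test that picks whichever of $\gamma_m$ and $\gamma_m+x$ is closer to the estimator.

**Step 4 (proof of (2)).** Apply Step 2 independently to each burst, on disjoint sets of $Ks$ coordinates, with $x=\Delta$. Under the alternative, choose the modified burst uniformly.

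Under the null mixture, the $B$ likelihood ratios are independent with mean one. By (C.5), their variances are at most $e^{10\Delta/\underline\rho_1}\le\sqrt B$. The $\chi^2$ divergence between the mixtures is therefore at most $B^{-1/2}\le0.1$. The two hypotheses have $BK$ and $BK-1$ change points, so the testing bound of Step 3 completes the proof. ∎

## D Proofs of useful lemmas

### D.1 Proof of Lemma B.1

Following Hoeffding (1963), write $U_j(L)-\mathbb EU_j(L)$ as an average over the $L$ cyclic matchings of the two flanks. Each term is a mean of $L$ independent centered variables with $\psi_1$ norms at most $CD$. By Jensen's inequality, the moment generating function of the average obeys the Bernstein bound for such a mean. This proves the first inequality.

For the second, we use the inequality of Pinelis and Sakhanenko (1986). If $\zeta_1,\ldots,\zeta_L$ are independent centered elements of a separable Hilbert space with $\mathbb E\|\zeta_i\|^p\le p!\,b^p/2$ for all integers $p\ge2$, then
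$$\mathbb P\Big(\Big\|L^{-1}\sum_i\zeta_i\Big\|\ge z\Big)\le2\exp\Big\{-\frac{Lz^2}{2(b^2+bz)}\Big\}.$$
For $F=F_j^\pm$, $t$ in a flank and $p\ge2$, Jensen's inequality and (L.2) give $\mathbb E\|h(X_{t,j},\cdot)\|_{L^2(F)}^p\le2\,p!\,D^p$. After centering, the inequality therefore applies to $\hat f_j-f_j$ with $b=CD$.

Since $g>G/4$, a union bound over the three terms of $e_j$ gives its tail bound. Integration gives the fourth moment. ∎

### D.2 Proof of Lemma B.2

For $j\in\mathcal S$, let $\tau_j$ be the change point of coordinate $j$ at distance less than $G$ from $\gamma$. Put $x_j=|\tau_j-\gamma|$ and $\lambda_j=\vartheta_j^2x_j$, and let $y_j$ be the distance from $\tau_j$ to $[k^-,k^+]$. By antisymmetry, the kernel has mean zero on pairs with equal laws. Hence
$$N=\sum_{j\in\mathcal S}\vartheta_j^2e^{-\lambda_j/A},\qquad\mathbb EU_j(L)=\vartheta_j(1-y_j/L)_+,\tag{D.1}$$
and $\mathbb EU_j(L)=0$ for $j\notin\mathcal S$. Also $|\vartheta_j|\le D$, and $w\le D$ by (L.3). All deviations below are thus bounded by $D$, so $\min(z^2,z)\ge cz^2$ in Lemma B.1.

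**Step 1 (size and sign of the weights).** Let $\mathcal E$ be the event that $e_j\le w/4$ and $|U_j(g/2)-\mathbb EU_j(g/2)|\le w/4$ for all $j$. Lemma B.1 and (3.1) give $\mathbb P(\mathcal E^c)\le n^{-3}$.

On $\mathcal E$, suppose that $\omega_j\ne0$. Then $|\mathbb E\hat\theta_j|\ge3w/4$, so $j\in\mathcal S$ and $e_j\le|\mathbb E\hat\theta_j|/3$. The scale $L=g/2$ is checked in (2.1), because $18gw^2\ge A$. If $y_j\ge g/2$, then $|U_j(g/2)|\le w/4$ and this check would fail. Hence $y_j<g/2$, and (D.1) gives
$$|\vartheta_j|\ge\tfrac34w,\qquad e_j\le\tfrac13|\vartheta_j|,\qquad\tfrac13\le\omega_j/\vartheta_j\le\tfrac43.\tag{D.2}$$
If $y_j=0$, the lower bound on $\omega_j/\vartheta_j$ improves to $2/3$.

**Step 2 (remote coordinates).** Put $p_j=\mathbb P(\mathcal E,\ \omega_j\ne0)$. Call $j\in\mathcal S$ remote if $x_j\ge H$ and $\lambda_j\ge A$. The other coordinates satisfy $\sum\vartheta_j^2\le\|\theta\|^2+E_m+eN\le4N$.

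Let $j$ be remote with $p_j>0$. Then $x_j/2\le y_j<g/2$. Let $L$ be the largest power of two not exceeding $y_j$, so that $L>x_j/4$ and $\mathbb EU_j(L)=0$. On $\mathcal E\cap\{\omega_j\ne0\}$, (D.2) gives $36L\hat\theta_j^2\ge\lambda_j\ge A$. Rule (2.1) then forces $|U_j(L)|\ge|\vartheta_j|/6$. By Lemma B.1, $p_j\le2e^{-c\lambda_j}$. Since $\lambda_j\ge A\ge C_0$, after decreasing $c$,
$$p_j\le\sqrt{p_j}\le2e^{-cA}e^{-\lambda_j/A}.\tag{D.3}$$
By (D.1)–(D.3) and Markov's inequality, the event that $\mathcal E$ holds and $\sum_{j\text{ remote}}\omega_j^2>N$ has probability at most $Ce^{-cA}$.

The same bounds give $\sum_j\vartheta_j^2\sqrt{p_j}\le CN$. Since $p_j>0$ implies $|\vartheta_j|\ge3w/4$, the Cauchy–Schwarz inequality yields
$$\mathbb E(Z^2\mathbf 1_{\mathcal E})\le\sum_j\sqrt{p_j\,\mathbb Ee_j^4}\le\frac C{Gw^2}\sum_j\vartheta_j^2\sqrt{p_j}\le\frac{CN}{Gw^2}.\tag{D.4}$$

**Step 3 (retained signal).** Suppose that $|k-\gamma|<2r$ and $|\theta_j|\ge2w$. Then $y_j=0$, and $\hat\theta_j/\theta_j\in[7/8,9/8]$ on $\mathcal E$. In particular, $|\hat\theta_j|\ge w$. If $\omega_j=0$ nevertheless, some dyadic $L$ satisfies $L\theta_j^2\ge A/46$ and $U_j(L)/\theta_j<9/16$. By Lemma B.1, this has probability at most $\sum_{i\ge0}2e^{-c2^iA}\le Ce^{-cA}$. Thus
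$$\Lambda:=\sum_j\theta_j^2\,\mathbf 1\{|\theta_j|\ge2w,\ \omega_j=0\}\quad\text{satisfies}\quad\mathbb E(\Lambda\mathbf 1_{\mathcal E})\le Ce^{-cA}\|\theta\|^2.\tag{D.5}$$

Let $\mathcal G_k$ be the event that $\mathcal E$ holds, that $\sum_{j\text{ remote}}\omega_j^2\le N$, and, if $|k-\gamma|<2r$, that $\Lambda\le\|\theta\|^2/4$. It has the required probability, and (B.1) follows from (D.4).

**Step 4 (variances).** On $\mathcal G_k$, (D.2) and Step 2 give $\|\omega\|^2\le CN$. We have $Z\le\|\omega\|/4$, because $e_j\le w/4\le|\omega_j|/4$ whenever $\omega_j\ne0$. By Minkowski's inequality,
$$\mathbb E(R_t^2\mid\mathcal F_k)^{1/2}\le\sum_j|\omega_j|e_j\le\|\omega\|Z.$$
Apply (L.2) to the coefficient vectors $(\pi_j\omega_j)$ and $((1-\pi_j)\omega_j)$. This shows that $Y_t-R_t$ has conditional standard deviation at most $2\sigma\|\omega\|$. Hence $V\le CN(1+Z^2)$.

If $h(x,y)=\phi(y)-\phi(x)$, then $R_t$ is $\mathcal F_k$-measurable. If the coordinates are independent, its conditional variance is at most $\sum_j\omega_j^2e_j^2\le D^2\|\omega\|^2$. In both cases $V\le CN$. This proves (1).

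**Step 5 (means).** For $t,t+1\in I_k$,
$$\nu_{t+1}-\nu_t=\sum_{j\in\mathcal S:\,\tau_j=t}\omega_j\mu_j,\qquad\mu_j=\int\hat f_j\,d(F_j^+-F_j^-).$$
Antisymmetry gives $\int f_j^\pm\,d(F_j^+-F_j^-)=\vartheta_j$ for both signs, so $|\mu_j-\vartheta_j|\le e_j$. The coordinates in this sum have $y_j=0$. By Step 1, each nonzero term lies in $[\frac49\vartheta_j^2,\frac{16}9\vartheta_j^2]$. This proves (2).

At $t=\gamma$ we obtain
$$\mu\ge\tfrac49\big(\|\theta\|^2-W_m-\Lambda\big)\ge\|\theta\|^2/9.$$
The other two bounds in (3) follow from $|\mu_j-\vartheta_j|\le e_j\le|\vartheta_j|/3$ for retained coordinates and the Cauchy–Schwarz inequality.

**Step 6 (proof of (B.2)).** Split $\|\omega-\theta\|^2$ on $\mathcal E$ according to $x_j$.

- Coordinates with $x_j=0$ contribute at most $Z^2+W_m+\Lambda$.
- Coordinates with $0<x_j<H$ contribute at most $2E_m$, by (D.2).
- Coordinates with $x_j\ge H$ have $p_j\le Ce^{-\lambda_j/A}$, by (D.3) if they are remote and trivially otherwise. Their expected contribution is at most $C(N-\|\theta\|^2)$.

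Combining these bounds with (D.4) and (D.5) proves (B.2). ∎

### D.3 Proof of Lemma B.3

Work conditionally on $\mathcal F_k$. Since $|\Gamma(k)-\gamma|\le5r$, we may take $x$ to be an integer not exceeding $5r$.

The first $r$ scores in $I_k$ precede the change at $\gamma$, and the last $r$ follow it. By Lemma B.2, the mean of $\hat\nu$ is within $\|\theta\|^2/100\le\mu/8$ of $\nu_\gamma+\mu/2$. By Chebyshev's inequality, $\hat\nu$ is within $\mu/8$ of its mean except with probability $CV/(r\mu^2)$. When it is, monotonicity of $\nu_t$ gives
$$\hat\nu-\nu_t\ge\mu/4\quad(t\le\gamma),\qquad\hat\nu-\nu_t\le-\mu/4\quad(t>\gamma).$$
We also have $Q(\Gamma(k))\ge Q(\gamma)$. Thus $|\Gamma(k)-\gamma|\ge x$ implies that, for some $i\ge x$, the sum of $Y_t-\nu_t$ over $(\gamma,\gamma+i]$ or over $(\gamma-i,\gamma]$ has absolute value at least $i\mu/4$.

For partial sums $S_i$ of independent centered variables with variances at most $V$, the inequality of Hájek and Rényi (1955) gives
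$$\mathbb P\Big(\max_{i\ge x}|S_i|/i\ge z\Big)\le\frac{2V}{xz^2}.$$
Applying it on both sides of $\gamma$ with $z=\mu/4$, and using $x\le5r$, completes the proof. ∎
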